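# Precision, Noise, and the Value of Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian firm with many independent covariates learns each regression weight as though it faced a single unknown and noise equal to its validation error. I give a short, self-contained proof of this theorem of Colla Rizzi (2026). The standard argument shows that the precision of the sample concentrates. That step is unnecessary. Jensen's inequality places what the firm learns between its values at the harmonic and the arithmetic mean of precision, and two accounting identities force these means together. The proof uses no concentration inequality and no random-matrix limit theorem. It also yields an error bound for finitely many covariates that has an explicit constant and holds at every sample size.

**JEL Classification:** C11, C55, D83.

**Keywords:** value of data, learning noise, ridge regression, Jensen's inequality, Marchenko–Pastur equation.

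## 1 Introduction

Suppose a lender is offered a file that records thousands of characteristics of past borrowers. To price the file, it must know how well it would learn the effect of each characteristic on repayment. The effects cannot be studied separately, because whatever the lender fails to learn about one of them obscures all the others. Colla Rizzi (2026, Theorem 1) shows that, with many covariates, one number summarizes this interdependence. That number, *learning noise*, solves a scalar equation, and the paper's analysis of returns to data and of data markets is built on it.

The original proof has two technical parts. The first replaces the covariates missing from the sample by Gaussian noise of known variance. The second shows that the information in the sample about each weight is nearly deterministic, by bounding the variance of a quadratic form and the variance of the trace of a random inverse matrix. This paper proves the whole theorem, under the same assumptions, and replaces each part by a pair of elementary inequalities.

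**Two means and two identities.** A sample gives a weight some random precision $T$, and the firm learns the fraction $T/(1+T)$ of it. This fraction is concave in $T$ and convex in $1/T$. Its expectation therefore lies between its values at the harmonic and the arithmetic mean of $T$. Each mean obeys an identity. The harmonic mean is governed by validation error, which adds up the signal that the firm has not learned. The arithmetic mean is governed by the degrees of freedom that the firm has not spent. The first identity forces the firm to learn at least what the scalar equation predicts, up to a small error. The second shows that learning this much uses up the sample, so it cannot learn more.

**Omitted covariates.** The firm does at least as well as ridge regression, and no better than a firm that is told the weights of the omitted covariates. Both errors have closed forms, and one application of the Cauchy–Schwarz inequality shows that they nearly coincide. Comparing errors in this way avoids any analysis of the posterior mean itself.

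**Related literature.** The scalar equation goes back to Marchenko and Pastur (1967) and Silverstein and Bai (1995). Tse and Hanly (1999) interpret it as a single-user problem with effective noise. The short derivations that I know all control the fluctuations of a random inverse matrix. Yaskov (2016), for the isotropic case, combines a trace identity with concentration of quadratic forms and a martingale argument. Hachem et al. (2008) use Gaussian integration by parts and the Poincaré inequality. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) obtain finite-sample results for more general designs, with much longer proofs. Any of these routes would also need a separate treatment of the omitted covariates.

The closest antecedent of my argument is Dereziński and Rebrova (2024, Theorem 3.1). They use rotation invariance, the Sherman–Morrison formula and Jensen's inequality to bound the smallest eigenvalue of an expected Gaussian projection from below, in terms of the approximation error with one fewer row. My harmonic-mean bound adapts that idea. Their two-sided estimates, like those of Dereziński et al. (2020), rely on concentration. Mourtada and Rosasco (2022) replace concentration by exchangeability and convexity in ridge regression, but their bounds lose a factor that does not tend to one in the present regime. What I add is the observation that the one-sided bound, inserted in both identities, implies its own converse.

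From Colla Rizzi (2026) I keep the formula for value, the use of ridge regression as a benchmark, the deletion of one covariate, the count of degrees of freedom, and the monotonicity argument for uniqueness. I prove each of them below. Bracketing a Bayes risk between a linear estimator and a better-informed observer is a standard device in estimation theory.

**Roadmap.** Section 2 sets out the model. Section 3 states two lemmas, the finite-sample bound and the theorem, and compares the two proofs. Section 4 concludes. All proofs are in the Appendix.

## 2 Model

The model is that of Colla Rizzi (2026), with the prior variance normalized to one, as it is in the original theorem.

### 2.1 Weights and Covariates

Individual $i=0,1,2,\dots$ has target variable $y_i=\sum_{k=1}^K x_{ik}\beta_k$. All weights and covariates are mutually independent, with

$$\beta_k\sim\mathcal N(0,1),\qquad x_{ik}\sim\mathcal N(0,a_k),\qquad a_k\equiv\omega_k/K,\qquad \sum_{k=1}^K a_k=1 .$$

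The known number $\omega_k\ge0$ is the *signal* of covariate $k$.

### 2.2 Datasets and Their Value

Covariates $1,\dots,\bar S$ can be seen at the time of prediction. Covariates $\bar S+1,\dots,\bar S+\bar P$, the *post-prediction covariates*, can be seen only in past records, and the rest cannot be seen at all. A dataset $D=(N,S,P)$, with $S\le\bar S$ and $P\le \bar P$, reveals for individuals $1,\dots,N$ the target variables $\boldsymbol y\in\mathbb R^N$ and the covariates in

$$C\equiv\{1,\dots,S\}\cup\{\bar S+1,\dots,\bar S+P\}.$$

These covariates form the $N\times|C|$ matrix $\boldsymbol X$, with columns $\boldsymbol x_k$. The dataset also reveals $x_{01},\dots,x_{0S}$.

The *value* $V(D)$ is one minus the least mean squared error with which $y_0$ can be predicted from these data. The *validation error* $R^{\rm val}(D)$ is the least mean squared error when the firm sees $x_{0k}$ for every $k\in C$. Write $m_k\equiv\mathbb E[\beta_k\mid\boldsymbol y,\boldsymbol X]$. The *fraction learned* of weight $k$ is

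$$\mathbb V(m_k)=1-\mathbb E\big[(\beta_k-m_k)^2\big].$$

## 3 Value and Learning Noise

For $x\ge0$, let $\ell(x)\equiv x/(1+x)$, so that $x\,(1-\ell(x))=\ell(x)$. Define

$$c\equiv\sum_{k\notin C}a_k,\qquad a\equiv\max_{k\le K}a_k,\qquad \delta\equiv\frac ac .$$

Thus $c$ is the variance that the sample omits, and $\delta$ compares the largest single covariate with it. In Sections 3.1 and 3.2, $K$ and the signals are arbitrary, $N\ge1$ and $c>0$.

### 3.1 Prediction and Ridge Regression

Value and validation error depend on the sample only through the fractions learned.

**Lemma 1 (Prediction).**
$$V(D)=\sum_{k\le S}a_k\mathbb V(m_k)\qquad\text{and}\qquad R^{\rm val}(D)=1-\sum_{k\in C}a_k\mathbb V(m_k).$$

Now let

$$\boldsymbol A\equiv c\boldsymbol I_N+\boldsymbol X\boldsymbol X^\top,\qquad h_k\equiv\mathbb E\big[\boldsymbol x_k^\top\boldsymbol A^{-1}\boldsymbol x_k\big].$$

The ridge estimator $\boldsymbol X^\top\boldsymbol A^{-1}\boldsymbol y$ has mean squared error $1-h_k$ on weight $k$. It is not the posterior mean, because the omitted covariates do not add up to Gaussian noise, but it loses little.

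**Lemma 2 (Omitted covariates).** *For every $k\in C$, $\;h_k\le\mathbb V(m_k)\le h_k+2\delta$.*

### 3.2 Learning with Finitely Many Covariates

For $t\ge0$, define $F(t)\equiv ct+\sum_{k\in C}\ell(a_kt)$. This function is continuous, vanishes at zero, and satisfies

$$F(t')-F(t)\ge c\,(t'-t)\qquad\text{for }t'\ge t. \tag{1}$$

Exactly one number $t_D$ therefore solves $F(t_D)=N$.

**Proposition 1 (Learning at every sample size).** *For every $k\in C$,*

$$\big|\mathbb V(m_k)-\ell(a_kt_D)\big|\le5\delta .$$

By Lemma 1, replacing each fraction learned by $\ell(a_kt_D)$ also gives value and validation error to within $5\delta$. The bound does not involve $N$. With bounded signals and $c$ bounded away from zero, it is of order $1/K$.

### 3.3 Learning in the Limit

Let $\bar S=\lfloor\bar sK\rfloor$ and $\bar P=\lfloor\bar pK\rfloor$. Fix measurable profiles $\omega_s:[0,\bar s]\to[0,\bar\omega]$ and $\omega_p:[0,\bar p]\to[0,\bar\omega]$ whose integrals sum to at most one. For $k\le\bar S$ and $j\le\bar P$, signals are cell averages,

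$$\omega_k=K\int_{(k-1)/K}^{k/K}\omega_s(u)\,du,\qquad \omega_{\bar S+j}=K\int_{(j-1)/K}^{j/K}\omega_p(u)\,du .$$

The unobservable covariates share the remaining signal, and none has more than $\bar\omega$. Abbreviate $\int_Cf(\omega)\equiv\int_0^sf(\omega_s(u))\,du+\int_0^pf(\omega_p(u))\,du$, and for $\tau\ge0$ set

$$\underline E\equiv1-\int_C\omega,\qquad e(\tau)\equiv1-\int_C\omega\,\ell(\tau\omega),\qquad v(\tau)\equiv\int_0^s\omega_s(u)\,\ell\big(\tau\omega_s(u)\big)\,du .$$

**Assumption 1 (Proportional growth).** *The datasets $D_K=(N,S,P)$ satisfy $N/K\to n\in(0,\infty)$, $S/K\to s\in[0,\bar s]$ and $P/K\to p\in[0,\bar p]$ as $K\to\infty$, and $\underline E>0$.*

**Theorem 1 (Learning noise; Colla Rizzi 2026).** *Let Assumption 1 hold.*

*(i) Exactly one triple $(\tau^\star,E^\star,\mathcal V)$ satisfies*

$$\tau^\star=n/E^\star,\qquad E^\star=e(\tau^\star),\qquad\mathcal V=v(\tau^\star),$$

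*and it has $\underline E\le E^\star\le1$.*

*(ii) Along the sequence $D_K$,*

$$\max_{k\in C}\big|\mathbb V(m_k)-\ell(\tau^\star\omega_k)\big|\to0,\qquad V(D_K)\to\mathcal V,\qquad R^{\rm val}(D_K)\to E^\star .$$

Given Proposition 1, the theorem requires only that sums converge to integrals. Table 1 compares the two proofs. Apart from the variances in the model, the new one evaluates two moments: $\mathbb E[\beta_k^4]=3$ and $\mathbb E[1/\chi^2_N]=1/(N-2)$.

**Table 1. The two proofs**

| Task | Colla Rizzi (2026) | This paper |
|---|---|---|
| Omitted covariates | Fourth-moment tail bound, derivative of the ridge estimator in its penalty, separate estimates on and off a good event | Two explicit errors and one Cauchy–Schwarz inequality |
| A common precision for all weights | Variance of a quadratic form, Efron–Stein inequality, degrees of freedom | Jensen's inequality, validation error, degrees of freedom |
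| Passage to the limit | Uniform convergence of maps and a limit-point argument | Convergence at the single point $\tau^\star$ |
| Error at finite $K$ | Order $K^{-1/2}$, with an unspecified constant that depends on $n$ | $5\delta\le5\bar\omega/(cK)$, for every $N$ |

## 4 Conclusion

Why is the noise on each weight the firm's validation error? A rotation of the sample concentrates any one covariate on a single individual. The firm then learns that covariate's weight against the error it makes in predicting the rest of that individual's outcome from the others. This guarantees a minimum of learning, and the degrees of freedom of the sample leave almost no room for more.

The argument uses Gaussian covariates, through the rotation, and it delivers expectations. The theorem assumes the first and concerns the second, so nothing is lost here. For other covariate distributions, or for statements about a realized sample, concentration methods remain the more general tool.

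## Appendix: Proofs

Two standard matrix identities recur. For $\lambda>0$, let $\boldsymbol\Sigma(\lambda)\equiv(\boldsymbol I+\boldsymbol X^\top\boldsymbol X/\lambda)^{-1}$. The Woodbury identity gives

$$\boldsymbol\Sigma(c)=\boldsymbol I-\boldsymbol X^\top\boldsymbol A^{-1}\boldsymbol X,\qquad\text{so}\qquad\mathbb E[\Sigma_{kk}(c)]=1-h_k. \tag{2}$$

For $\boldsymbol M\succeq b\boldsymbol I$ with $b>0$, the Sherman–Morrison formula is

$$\boldsymbol\Delta\equiv\boldsymbol M^{-1}-(\boldsymbol M+\boldsymbol u\boldsymbol u^\top)^{-1}=\frac{\boldsymbol M^{-1}\boldsymbol u\boldsymbol u^\top\boldsymbol M^{-1}}{1+\boldsymbol u^\top\boldsymbol M^{-1}\boldsymbol u}.$$

Together with $\boldsymbol M^{-2}\preceq\boldsymbol M^{-1}/b$, it implies

$$\boldsymbol u^\top(\boldsymbol M+\boldsymbol u\boldsymbol u^\top)^{-1}\boldsymbol u=\ell(\boldsymbol u^\top\boldsymbol M^{-1}\boldsymbol u),\qquad\boldsymbol\Delta\succeq0,\qquad\operatorname{tr}\boldsymbol\Delta\le1/b. \tag{3}$$

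**Proof of Lemma 1.** Let the firm see $x_{0k}$ for $k\in B\subseteq C$. The $x_{0k}$ are centered and independent of each other, of the weights and of the sample. The best predictor of $y_0$, its conditional mean, is therefore $\sum_{k\in B}x_{0k}m_k$. The terms are uncorrelated and $\mathbb E[m_k]=0$, so the predictor has variance $\sum_{k\in B}a_k\mathbb V(m_k)$. Since $\mathbb V(y_0)=1$, its mean squared error is one minus this sum. Take $B=\{1,\dots,S\}$ and $B=C$. □

**Proof of Lemma 2.** Write $\boldsymbol y=\boldsymbol X\boldsymbol\beta_C+\boldsymbol w$, where $\boldsymbol w$ collects the omitted covariates. Given $\boldsymbol X$, the vector $\boldsymbol y$ is centered with covariance $\boldsymbol A$, and its covariance with $\beta_k$ is $\boldsymbol x_k$. The estimator $\boldsymbol x_k^\top\boldsymbol A^{-1}\boldsymbol y$ therefore has mean squared error $1-h_k$. The posterior mean does at least as well, so $\mathbb V(m_k)\ge h_k$.

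Now reveal the weights outside $C$. Given these weights, $\boldsymbol w\sim\mathcal N(0,\hat c\boldsymbol I_N)$ independently of $(\boldsymbol X,\boldsymbol\beta_C)$, where $\hat c\equiv\sum_{j\notin C}a_j\beta_j^2>0$ almost surely. The posterior covariance of $\boldsymbol\beta_C$ is then $\boldsymbol\Sigma(\hat c)$. Information cannot raise the least mean squared error, so $1-\mathbb V(m_k)\ge\mathbb E[\Sigma_{kk}(\hat c)]$.

We have $\mathbb E[\hat c]=c$ and $\mathbb E[\hat c^2]=c^2+2\sum_{j\notin C}a_j^2\le(1+2\delta)c^2$. For every $g\ge0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big[\frac{\hat c}{\hat c+g}\Big]\ge\frac{\mathbb E[\hat c]^2}{\mathbb E[\hat c\,(\hat c+g)]}\ge\frac1{1+2\delta}\cdot\frac c{c+g}\ge\frac c{c+g}-2\delta .$$

Since $\hat c$ is independent of $\boldsymbol X$, this applies to each eigenvalue $g$ of $\boldsymbol X^\top\boldsymbol X$ and yields $\mathbb E[\boldsymbol\Sigma(\hat c)\mid\boldsymbol X]\succeq\boldsymbol\Sigma(c)-2\delta\boldsymbol I$. By (2), $1-\mathbb V(m_k)\ge1-h_k-2\delta$. □

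**Proof of Proposition 1.** Define

$$q\equiv\frac1{(\boldsymbol A^{-1})_{11}},\qquad\theta\equiv\frac{\max\{N-2,0\}}{\mathbb E[q]},\qquad t\equiv\mathbb E[\operatorname{tr}\boldsymbol A^{-1}].$$

Here $c\le q\le A_{11}$, so $\mathbb E[q]$ is positive and finite. The rows of $\boldsymbol X$ are exchangeable, so $t=N\,\mathbb E[1/q]\ge N/\mathbb E[q]\ge\theta$.

*Step 1: two means bracket what the firm learns.* I show that, for every $k\in C$,

$$\ell(a_k\theta)\le h_k\le\ell(a_kt+\delta). \tag{4}$$

Let $\boldsymbol A_k\equiv\boldsymbol A-\boldsymbol x_k\boldsymbol x_k^\top\succeq c\boldsymbol I_N$, which is independent of $\boldsymbol x_k$, and let $T\equiv\boldsymbol x_k^\top\boldsymbol A_k^{-1}\boldsymbol x_k$. By (3),

$$h_k=\mathbb E[\ell(T)]\qquad\text{and}\qquad\mathbb E[T]=a_k\,\mathbb E[\operatorname{tr}\boldsymbol A_k^{-1}]\le a_k(t+1/c)\le a_kt+\delta .$$

The upper bound follows because $\ell$ is increasing and concave.

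The lower bound is trivial unless $N\ge3$ and $a_k>0$. In that case, note that $\boldsymbol O^\top\boldsymbol A_k\boldsymbol O$ has the law of $\boldsymbol A_k$ for every fixed orthogonal $\boldsymbol O$, because the columns of $\boldsymbol X$ are independent isotropic Gaussians. Given $\boldsymbol x_k$, the variable $T$ therefore has the law of $\|\boldsymbol x_k\|^2(\boldsymbol A_k^{-1})_{11}$. Moreover, $\|\boldsymbol x_k\|^2/a_k\sim\chi_N^2$, and $(\boldsymbol A_k^{-1})_{11}\ge1/q$ by (3). Hence

$$\mathbb E\Big[\frac1T\Big]=\mathbb E\Big[\frac1{\|\boldsymbol x_k\|^2}\Big]\,\mathbb E\Big[\frac1{(\boldsymbol A_k^{-1})_{11}}\Big]\le\frac{\mathbb E[q]}{a_k(N-2)}=\frac1{a_k\theta}.$$

The lower bound follows because $\ell(T)=1/(1+1/T)$ is decreasing and convex in $1/T$.

*Step 2: the lower bound enters two identities.* The first counts degrees of freedom. Take the expected trace of $\boldsymbol I_N=\boldsymbol A^{-1}\big(c\boldsymbol I_N+\sum_{k\in C}\boldsymbol x_k\boldsymbol x_k^\top\big)$ and apply the lower bound in (4):

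$$N=ct+\sum_{k\in C}h_k\ \ge\ F(\theta)+c\,(t-\theta). \tag{5}$$

The second computes validation error. Let $\boldsymbol z^\top$ be the first row of $\boldsymbol X$, and let $\boldsymbol\Sigma'$ be $\boldsymbol\Sigma(c)$ computed from the other rows, so that $\boldsymbol\Sigma'$ is independent of $\boldsymbol z$. The Schur complement formula and the Woodbury identity for those rows give $q=c+\boldsymbol z^\top\boldsymbol\Sigma'\boldsymbol z$. By (3), with $\boldsymbol M=(\boldsymbol\Sigma')^{-1}$, $\boldsymbol u=\boldsymbol z/\sqrt c$ and $b=1$, the matrix $\boldsymbol\Sigma'-\boldsymbol\Sigma(c)$ is positive semidefinite with trace at most one. Therefore, by (2),

$$\mathbb E[q]=c+\sum_{k\in C}a_k\,\mathbb E[\Sigma'_{kk}]\le c+a+\sum_{k\in C}a_k(1-h_k).$$

Multiply by $\theta$. The lower bound in (4) gives $a_k\theta(1-h_k)\le a_k\theta\,(1-\ell(a_k\theta))=\ell(a_k\theta)$, so

$$N-2\le F(\theta)+a\theta. \tag{6}$$

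*Step 3: the bracket closes.* By (5) and $t\ge\theta$, we have $F(\theta)\le N=F(t_D)$, so $t_D\ge\theta$. By (1), $N\ge F(\theta)+c\,(t_D-\theta)$. Comparing this inequality and (5) with (6) shows that

$$t\ \text{ and }\ t_D\ \text{ both lie in }\ \big[\theta,\ \theta+(2+a\theta)/c\big].$$

Put $x\equiv a_k\theta$. By (4), both $h_k$ and $\ell(a_kt_D)$ then lie between $\ell(x)$ and $\ell\big(x+\delta(3+x)\big)$. By concavity, this interval has length at most $\delta(3+x)/(1+x)^2\le3\delta$. Lemma 2 adds at most $2\delta$. □

**Proof of Theorem 1.** *(i).* The function $e$ takes values in $[\underline E,1]$, so the first two equations reduce to $\tau e(\tau)=n$. Now

$$\tau e(\tau)=\underline E\,\tau+\int_C\tau\omega\big(1-\ell(\tau\omega)\big)=\underline E\,\tau+\int_C\ell(\tau\omega), \tag{7}$$

which is continuous and strictly increasing from zero to infinity. There is thus exactly one root $\tau^\star$, and it determines $E^\star$ and $\mathcal V$.

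*(ii).* By Lebesgue's differentiation theorem, $\omega_{\lceil Ku\rceil}\to\omega_s(u)$ for almost every $u\in(0,\bar s)$, and likewise for the post-prediction profile. For every continuous $f$ on $[0,\bar\omega]$, bounded convergence then gives

$$\frac1K\sum_{k\le S}f(\omega_k)=\int_0^{S/K}f(\omega_{\lceil Ku\rceil})\,du\to\int_0^sf(\omega_s(u))\,du,\qquad\frac1K\sum_{k\in C}f(\omega_k)\to\int_Cf(\omega). \tag{8}$$

Taking $f(\omega)=\omega$ shows that $c\to\underline E>0$, so $\delta\le\bar\omega/(cK)\to0$. Taking $f(\omega)=\ell(\tau^\star\omega)$ and using (7) shows that $F(K\tau^\star)/K\to n$. By (1),

$$\Big|\frac{t_D}K-\tau^\star\Big|\le\frac{|N-F(K\tau^\star)|}{cK}\to0 .$$

Since $\ell$ is 1-Lipschitz, Proposition 1 yields

$$\max_{k\in C}\big|\mathbb V(m_k)-\ell(\tau^\star\omega_k)\big|\le5\delta+\bar\omega\,\Big|\frac{t_D}K-\tau^\star\Big|\to0 .$$

Because $\sum_ka_k=1$, replacing $\mathbb V(m_k)$ by $\ell(\tau^\star\omega_k)$ changes each sum in Lemma 1 by at most this maximum. Finally, (8) with $f(\omega)=\omega\,\ell(\tau^\star\omega)$ gives $V(D_K)\to v(\tau^\star)=\mathcal V$ and $R^{\rm val}(D_K)\to e(\tau^\star)=E^\star$. □
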